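\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=\normalfont(\Roman*),leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Dir}{\mathrm{Dirac}}
\newcommand{\diff}{\,\mathrm{d}}

\title{The Exact Sample Complexity of\\ Regularized Adversarial Robust Learning}
\author{Claude}
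\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\phi$-divergence penalty turns $\infty$-Wasserstein adversarial training into a stochastic program with one dual variable per data point. For convex Lipschitz losses, Wang, Gao and Xie solve it to accuracy $\delta$ at cost $O(\delta^{-2}\log^4(1/\delta))$. We determine how much of the logarithmic factor can be removed. For the Cressie--Read divergence of order $k$ and sufficiently weak regularization, the dimension-free minimax sample complexity has order $\delta^{-2}$ if $1\le k<2$, order $\delta^{-2}\log(1/\delta)$ if $k=2$, and order $\delta^{-2}\log^2(1/\delta)$ if $k>2$. Thus the entropic, quadratic and indicator regularizers have three different complexities. Every exponent of the logarithm between $0$ and $2$ is attained by some strongly convex divergence, so the general bound of Wang, Gao and Xie can be improved to $\delta^{-2}\log^2(1/\delta)$ and no further. The lower bounds hold for all adaptive algorithms, even if they choose the perturbations and each query reveals the loss at every parameter value. The optimal method for the quadratic regularizer replaces multilevel Monte Carlo by sequential tests.
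\end{abstract}

\section{Introduction}
A model that predicts well on clean inputs can fail once an adversary moves those inputs slightly. Adversarial training guards against this by charging each data point $z$ the largest loss on the norm ball $\mathbb{B}_\rho(z)$, but this maximum is hard to compute. Wang, Gao and Xie~\cite{WGX} treat the problem as $\infty$-Wasserstein distributionally robust optimization (DRO). They make the adversary pay $\eta$ times a $\phi$-divergence from the uniform distribution $\nu_z$ on the ball. By their duality theorem, training on a data distribution $\hP$ becomes
\begin{equation}\label{eq:main}
\min_{\theta\in\Theta}\ \Big\{F(\theta)=\bE_{z\sim\hP}\Big[\inf_{\mu\in\bR}\big\{\mu+\bE_{z'\sim\nu_z}[(\eta\phi)^*(f_\theta(z')-\mu)]\big\}\Big]\Big\}.
\end{equation}
Every data point has its own multiplier $\mu$, and estimating it from a batch of perturbations biases the gradient.

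For convex Lipschitz losses and strongly convex $\phi$, a randomly truncated multilevel Monte Carlo (RT-MLMC) gradient method solves \eqref{eq:main} to accuracy $\delta$ at cost $O(\delta^{-2}\log^4(1/\delta))$ \cite[Theorem~2]{WGX}. The classical lower bound is $\Omega(\delta^{-2})$. The authors recommend the entropic and quadratic regularizers, note that both lie in the Cressie--Read family, and ask about other divergences. This leaves open whether the logarithms come from the method or from the problem, and whether the choice of $\phi$ matters. We answer both questions.

\subsubsection*{A Transition at the Quadratic Regularizer.}
For the Cressie--Read divergence of order $k$ and small fixed $\eta$, Theorem~\ref{thm:CR} shows that the minimax number of samples has order
\[
\delta^{-2}\quad(1\le k<2),\qquad
\delta^{-2}\log(1/\delta)\quad(k=2),\qquad
\delta^{-2}\log^2(1/\delta)\quad(2<k\le\infty).
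\]
For $k>2$ we also obtain the sharp dependence on the regularization level.

\subsubsection*{The Limit for Strongly Convex Divergences.}
Theorem~\ref{thm:Dini} bounds the complexity by $\delta^{-2}$ times the squared Dini integral of the modulus of continuity of $(\phi^*)''$. For every modulus, some strongly convex $\phi$ attains the bound. In particular, under the assumptions of \cite[Theorem~2]{WGX}, exactly two of the four logarithms are necessary.

\subsubsection*{An Optimal Estimator for Quadratic Regularization.}
We expand the implicitly defined worst-case density into a series of positive parts of ordinary means, and estimate these by sequential tests. The resulting gradient estimator has bounded second moment. It uses one subgradient and $O(\log(1/\delta))$ loss values on average.

\subsubsection*{Lower Bounds for All Algorithms.}
We hide a coin in each perturbation ball and arrange that the gradient is a nonsmooth function of its bias. For $k=2$ this function has a kink. For $k>2$ it can bend at every scale along a Cantor set, which forces the second logarithm.

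\subsection*{Related Work}
\subsubsection*{Divergence-Based Robust Learning.}
The inner problem in \eqref{eq:main} is an optimized certainty equivalent~\cite{BT}. Its conditional value-at-risk (CVaR) case is the training objective of~\cite{Robey}. Apart from~\cite{WGX}, the closest work is that of Levy et al.~\cite{Levy}. For a single CVaR or $\chi^2$-penalized risk, they prove upper and lower bounds that agree up to logarithms. Our general $\log^2$ upper bound is their argument applied to \eqref{eq:main}, and we also borrow their use of a rare event to obtain the dependence on the largest weight. Statistical rates for divergence-constrained DRO are studied in \cite{DN,ARW,Li}. The Cressie--Read rates there also change at $k=2$, but in the opposite direction: small $k$ is harder, because the weights are unbounded. Here all weights are bounded.

\subsubsection*{Gradient Methods for Nested Objectives.}
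MLMC~\cite{Giles} and its randomized form~\cite{BG} were developed into gradient methods in \cite{Levy,HCH}. Goda and Kitade~\cite{GK} obtain finite variance at finite expected cost when an explicit outer function has a H\"older gradient. Our bound for smooth $\phi^*$ adapts their cancellation to the implicit multiplier in \eqref{eq:main}. The lower bounds of \cite{HZCH} concern a prescribed biased oracle. We know of no earlier lower bound for \eqref{eq:main} that grows faster than $\delta^{-2}$ for a fixed superlinear $\phi$.

\subsubsection*{Adaptive Estimation of Nested Expectations.}
Adaptive inner sampling for scalar nested expectations is studied in \cite{GH} and in the recent preprint~\cite{Curv}. Lee and Valiant~\cite{LV} give tight adaptive bounds for populations of coins. Like them, we reduce many coins to one in the lower bound and abandon unpromising coins early in the upper bound; the latter idea goes back to Wald~\cite{Wald}. Lemmas~\ref{lem:pos}--\ref{lem:kink} are scalar tools of this kind. We prove them in full but claim no priority for them as results on estimation. Our contribution is the classification of the optimization problem, which can be strictly harder than estimating its objective (Remark~\ref{rem:source}).

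\medskip\noindent\textbf{Notations.}
Write $\Psi=(\eta\phi)^*$, let $\psi$ be its right derivative, and put $\fS(X)=\inf_\mu\{\mu+\bE\Psi(X-\mu)\}$. Let $x_+=\max\{x,0\}$ and $x_+^0=\mathbf 1\{x\ge0\}$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ may depend on $\phi$, $\eta$ and the range $B$ defined below, but not on $\delta$ or the instance. All bounds are for sufficiently small $\delta$.

\section{Complexity of Phi-Divergence Regularized Training}\label{sec:results}
Throughout, $\phi:\bR\to[0,\infty]$ is convex and lower semicontinuous, $\phi(1)=0$, $\phi=\infty$ on $(-\infty,0)$, and $\phi(t)/t\to\infty$ as $t\to\infty$. Then $\Psi$ is finite, convex and nondecreasing, and $1\in\partial\Psi(0)$. Fix $\eta,B,\rho>0$ and a normed data space of finite positive dimension. The number $\bar w=\psi(B)$ bounds the worst-case density with respect to $\nu_z$.

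\begin{definition}[Minimax Sample Complexity]\label{def:N}
An \emph{instance} consists of a finitely supported $\hP$, a compact convex subset $\Theta$ of the Euclidean unit ball of some $\bR^d$, and a measurable loss $f_\theta(z)$. The loss is convex and $1$-Lipschitz in $\theta$. For each $\theta\in\Theta$ and $z\in\operatorname{supp}\hP$, its values on $\mathbb B_\rho(z)$ lie in an interval of length $B$.

An algorithm knows $\hP$ and $\Theta$. It adaptively queries points $z'$ of its choice, and each query returns the whole function $\theta\mapsto f_\theta(z')$. Let $\sN_\phi(\delta)$ be the infimum of all $N$ such that some randomized algorithm, on every instance, makes at most $N$ queries in expectation and returns $\hat\theta\in\Theta$ with $\bE F(\hat\theta)-\min_\Theta F\le\delta$.
\end{definition}

Our algorithms need less than this oracle provides. They draw $z\sim\hP$ and $z'\sim\nu_z$, and use one loss value and at most one subgradient per draw, as in~\cite{WGX}.

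The Cressie--Read divergences~\cite{CR} are $\phi_k(t)=\frac{t^k-kt+k-1}{k(k-1)}$ for $1<k<\infty$, and $\phi_1(t)=t\log t-t+1$. Let $\phi_\infty$ be zero on $[0,1/\alpha]$ and infinite elsewhere, where $\alpha\in(0,1)$. In these three cases, respectively,
\begin{equation}\label{eq:psi}
\psi(u)=\big(1+(k-1)u/\eta\big)_+^{1/(k-1)},\qquad \psi(u)=e^{u/\eta},\qquad \psi(u)=\alpha^{-1}u_+^0 .
\end{equation}

\begin{theorem}[Cressie--Read Family]\label{thm:CR}\leavevmode
\begin{enumerate}
\item If $1\le k<2$, or if $2\le k<\infty$ and $\eta>(k-1)B$, then $\sN_{\phi_k}(\delta)\asymp\delta^{-2}$.
\item If $k=2$ and $\eta<B$, then $\sN_{\phi_k}(\delta)\asymp\delta^{-2}\log(1/\delta)$.
\item If $2<k<\infty$ and $\eta<(k-1)B$, or if $k=\infty$, then $\sN_{\phi_k}(\delta)\asymp\bar w\,\delta^{-2}\log^2(1/\delta)$. When $\bar w\ge3$, the implied constants depend only on $k$.
\end{enumerate}
\end{theorem}

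To treat general divergences, call $\omega:(0,\infty)\to(0,1]$ a \emph{modulus} if $\omega$ is nondecreasing, $\omega(s)/s$ is nonincreasing, and $\omega(1)=1$. We allow $\omega\equiv1$, and we set $\omega(0)=0$. Define
\[
\sD_\omega(\delta)=1+\int_\delta^1\frac{\omega(s)}{s}\diff s .
\]
We say that $\phi$ is \emph{$\omega$-regular} if, on $[-B,B]$, $\psi$ is an indefinite integral of a function $\psi'$ satisfying $|\psi'(u)-\psi'(v)|\le C\omega(|u-v|)$ and $\psi'\ge c\,\psi$.

\begin{theorem}[General Divergences]\label{thm:Dini}\leavevmode
\begin{enumerate}
\item For every $\phi$, $c\,\delta^{-2}\le\sN_\phi(\delta)\le C\bar w\,\delta^{-2}\log^2(1/\delta)$, with absolute constants $c,C$.
\item If $\phi$ is $\omega$-regular, then $\sN_\phi(\delta)=O(\delta^{-2}\sD_\omega(\delta)^2)$.
\item For every modulus $\omega$ and all $\eta,B$, there is a strongly convex $\omega$-regular $\phi$ with domain $[0,2]$ such that $\sN_\phi(\delta)\asymp\delta^{-2}\sD_\omega(\delta)^2$.
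\end{enumerate}
\end{theorem}

Section~\ref{sec:alg} establishes the upper bounds and Section~\ref{sec:lower} the lower bounds.

\subsection{Discussions}
\begin{example}[Entropic, Quadratic and Indicator Regularization]
Entropic regularization has complexity of order $\delta^{-2}$ for every $\eta$. Quadratic regularization costs one more logarithm when $\eta<B$. This is exactly the range in which its worst-case density can vanish on part of the ball, the sparsity noted in \cite[Example~3]{WGX}. For indicator regularization with $\alpha\le1/3$, the complexity is $\alpha^{-1}\delta^{-2}\log^2(1/\delta)$ up to absolute constants.
\end{example}

\begin{example}[Intermediate Exponents]
For $b\in(0,2]$, the modulus $\omega(s)=(1+(\log(1/s))_+)^{b/2-1}$ gives a strongly convex $\phi$ with $\sN_\phi(\delta)\asymp\delta^{-2}\log^b(1/\delta)$. All $\omega$-regular divergences have complexity $O(\delta^{-2})$ if and only if $\int_0^1\omega(s)s^{-1}\diff s<\infty$.
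\end{example}

\begin{remark}[Comparison with the Earlier Bound]
Assumption~3 of \cite{WGX} requires a $\chi^2$ bound on the optimal weights and a Lipschitz quantile function for the loss on each ball. Our hard instances have weights at most $\bar w$, and their quantile functions have a Lipschitz constant independent of $\delta$. So that assumption does not weaken the lower bounds. One of the four logarithms in \cite{WGX} pays for a bisection search, which draws no new samples and is free under Definition~\ref{def:N}.
\end{remark}

\begin{remark}[Source of the Logarithms]\label{rem:source}
With a single data point, stochastic subgradient descent on $(\theta,\mu)$ needs $O(\delta^{-2})$ samples for every $\phi$; compare \cite[Appendix~A.3]{Levy}. The logarithms are therefore the price of having one multiplier per data point. They are also not explained by the cost of evaluating $F$. For quadratic regularization and uniformly bounded losses, $F(\theta)$ can be estimated with root mean square error $\delta$ from $O(\delta^{-2})$ samples (Appendix~\ref{app:alg}).
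\end{remark}

\section{Optimization Algorithm}\label{sec:alg}
We run projected stochastic subgradient descent (SGD). If the gradient estimator is nearly unbiased, the total cost is of order $\delta^{-2}$ times its second moment times its expected cost (Lemma~\ref{lem:sgd}). To describe the estimators, fix $\theta$ and draw $z\sim\hP$. A \emph{sample} is a pair $(X,Y)$, where $z'\sim\nu_z$, $X=f_\theta(z')$, and $Y$ is a subgradient in $\theta$ with $\|Y\|_2\le1$. Proofs for this section are in Appendix~\ref{app:alg}.

\subsection{Multilevel Gradient Estimators}
Suppose that $\psi$ is continuous. Given $m$ samples, let $\hat\mu$ be the smallest root in $[\min_iX_i,\max_iX_i]$ of $\frac1m\sum_i\psi(X_i-\mu)=1$. The \emph{batch gradient} is $\frac1m\sum_i\psi(X_i-\hat\mu)Y_i$. Put $m_\ell=2^\ell\lceil\bar w\rceil$, and let $\Delta_0$ be the batch gradient of $m_0$ samples. For $\ell\ge1$, let $\Delta_\ell$ be the batch gradient of $m_\ell$ samples minus the average of the batch gradients of their two halves.

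\begin{proposition}[Second Moments]\label{prop:mlmc}
We have $\bE\|\Delta_\ell\|_2^2\le2^{-\ell}$. If $\phi$ is $\omega$-regular, then $\bE\|\Delta_\ell\|_2^2\le C2^{-\ell}\omega(2^{-\ell/2})^2$.
\end{proposition}

\subsection{A Sequential Estimator for Quadratic Regularization}
For $k=2$ the worst-case density is $(X-t_*)_+/\eta$. Here $t_*$ solves $H(t_*)=\eta$, where $H(t)=\bE(X-t)_+$ and expectations are conditional on $z$. Put $B'=B+\eta$ and $\varrho=B/B'$. The next identity removes the implicit threshold $t_*$.

\begin{lemma}\label{lem:series}
Let $x\in\bR$ and $Z_n=\max\{x,X_1,\dots,X_n\}$ for independent samples $X_i$, with $Z_0=x$. Then
\[
(t_*-x)_+=\sum_{n\ge0}\bE\big(H(Z_n)-\eta\big)_+,\qquad \bP\big(H(Z_n)>\eta\big)\le\varrho^n .
\]
\end{lemma}

Given $Z_n$, the quantity $H(Z_n)-\eta$ is an ordinary mean. We estimate its positive part as follows.

\begin{algo}[Positive Part of a Mean]\label{alg:pos}
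The input is an integer $J\ge1$ and a stream of i.i.d.\ variables $U_i\in[-1,1]$. \emph{Test $j$} follows the walk $\sum_{i\le t}(U_i-2^{-j})$ on fresh variables. It rejects as soon as the walk falls below $-2^j$, and accepts if this has not happened after $80J4^j$ steps.

Draw an integer $\hat J$ with $\bP(\hat J\ge j)=4^{1-j}$ for $j\ge1$. Run tests $1,\dots,\min\{\hat J,J\}$ in order until one accepts. If test $j$ accepts, let $\hat u$ be $4^{j-1}$ times the mean of $4^j$ fresh variables. If none accepts, let $\hat u=0$.
\end{algo}

\begin{lemma}\label{lem:pos}
Let $u=\bE U_1$. Algorithm~\ref{alg:pos} uses at most $CJ$ variables in expectation, and
\[
|\bE\hat u-u_+|\le2^{1-J},\qquad \bE\hat u^2\le C\,\mathbf 1\{u>0\}+2^{-J},
\]
where $C$ is absolute.
\end{lemma}

\begin{algo}[Gradient Estimator for $k=2$]\label{alg:quad}
Let $n_0=\lceil2\log(1/\delta)/\log(1/\varrho)\rceil$ and $J=\lceil n_0\log_2(1/\varrho)\rceil$. For $x\in\bR$, generate $E(x)$ as follows. Draw $n\in\{0,\dots,n_0\}$ with probability $\pi_n\propto\varrho^{n/2}$, and draw $Z_n$. Run Algorithm~\ref{alg:pos} on fresh copies of $((X-Z_n)_+-\eta)/(2B')$, and set $E(x)=2B'\hat u/\pi_n$. The gradient estimator draws one sample $(X_0,Y_0)$ and returns
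\[
V=\eta^{-1}\big(B'-E(X_0-B')+E(X_0)\big)\,Y_0 .
\]
\end{algo}

\begin{proposition}[Bias, Second Moment and Cost]\label{prop:quad}
The mean of $V$ is within $\delta/4$ of a subgradient of $F$ at $\theta$. Moreover $\bE\|V\|_2^2=O(1)$, and $V$ uses $O(\log(1/\delta))$ samples in expectation.
\end{proposition}

\subsection{Complexity Analysis}
Proposition~\ref{prop:quad} and Lemma~\ref{lem:sgd} give the upper bound in Theorem~\ref{thm:CR}(II).

For the other upper bounds, suppose $\bE\|\Delta_\ell\|_2^2\le2^{-\ell}b_\ell^2$ with $b_0=1$. Draw $\ell\in\{0,\dots,L\}$ with probability $\pi_\ell\propto2^{-\ell}b_\ell$ and return $\Delta_\ell/\pi_\ell$. The second moment times the expected cost is at most $m_0(\sum_{\ell\le L}b_\ell)^2$. Let $F_L$ be the expectation of \eqref{eq:main} with $\nu_z$ replaced by the empirical law of $m_L$ draws. By telescoping and Lemma~\ref{lem:oce}(II), the mean of the estimator is a subgradient of $F_L$. By Lemma~\ref{lem:oce}(I), $|F_L-F|\le\bar wB/(2\sqrt{m_L})\le\delta/8$ for $L=\lceil3\log_2(1/\delta)\rceil$.

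Taking $b_\ell=1$ gives the upper bounds in Theorem~\ref{thm:Dini}(I) and Theorem~\ref{thm:CR}(III). If $\psi$ is discontinuous, we first add $\varsigma(t-1)^2$ to $\phi$. This makes $\psi$ continuous, does not increase $\bar w$, and changes $\Psi$ on $[-B,B]$ by at most $\eta\varsigma\bar w^2$. It thus changes $F$ by at most $\delta/8$ for small $\varsigma$.

For $\omega$-regular $\phi$, take $b_\ell=C\omega(2^{-\ell/2})$ for $\ell\ge1$, so that $\sum_{\ell\le L}b_\ell=O(\sD_\omega(2^{-L/2}))$. A change of variables and the monotonicity of $\omega$ give
\begin{equation}\label{eq:D}
\sD_\omega(\delta^A)\le A\,\sD_\omega(\delta)\qquad(A\ge1).
\end{equation}
This proves Theorem~\ref{thm:Dini}(II). By \eqref{eq:psi}, each divergence in Theorem~\ref{thm:CR}(I) is $\omega$-regular with $\omega(s)=\min\{1,s\}^{b}$ for some $b\in(0,1]$, and then $\sD_\omega$ is bounded.

\section{Lower Bounds}\label{sec:lower}
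The bound $\Omega(\delta^{-2})$ is classical \cite{NY,ABRW}. Take many disjoint balls and $f_\theta=Y_i\theta$ on the $i$th ball, where $\theta\in[-1,1]$ and the $Y_i$ are independent signs with common mean $\pm6\delta$. Solving \eqref{eq:main} then requires testing the sign of this mean. The rest of this section produces the logarithms. Proofs are in Appendix~\ref{app:lower}.

\subsection{Reduction to a Single Coin}
Fix $q\in(0,1]$, $\lambda\in(0,1/2)$, and a finitely supported law $\bA$ on $[0,B]\times\{0,1\}$. Let $\mathbb U$ be uniform on $[0,B]\times\{0\}$. For $p\in(0,1)$, define
\begin{equation}\label{eq:Q}
\bQ_p=(1-q)\Dir_{(0,0)}+q\Big[\lambda\mathbb U+\lambda\bA+(1-2\lambda)\big(p\,\Dir_{(B,0)}+(1-p)\Dir_{(0,0)}\big)\Big].
\end{equation}
Let $\sR(t,p)=\fS(X+tY)$ for $(X,Y)\sim\bQ_p$. This is the regularized loss of a ball whose only unknown is the coin bias $p$.

\begin{definition}[Hard Family]\label{def:hard}
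Let $(p,G,h)$ be random variables on a finite probability space, with $p\in(0,1)$, $G\in[0,1]$ and $\bE h=0$. Given the outcome, flip a coin of bias $p$ repeatedly, and let $M_t$ be the conditional expectation of $h$ given the first $t$ flips. We call this a \emph{hard family} with parameters $(K,\Gamma,\cI)$, where $K\ge1$, if the following hold.
\begin{enumerate}[label=(H\arabic*)]
\item For every outcome and all $|t|\le1/K$, we have $X+tY\in[0,B]$ under $\bQ_p$, and $0\le\sR(t,p)-\sR(0,p)-tG\le K|t|^{3/2}$.
\item $|h|\le K$ and $\Gamma=\bE[hG]\ge1/K$.
\item $\bE M_T^2\le\cI\,\bE T$ for every bounded stopping time $T$ of the flips.
\end{enumerate}
\end{definition}

Tilting the prior by $1\pm\epsilon h$ moves the mean slope $\bE G$ by $\pm\epsilon\Gamma$. Condition (H3) says that the sign of the tilt is revealed at a rate of only $O(\epsilon^2\cI)$ per flip.

\begin{proposition}[Reduction]\label{prop:red}
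Given a hard family and $\delta\le(5K)^{-8}$,
\[
\sN_\phi(\delta)\ge\frac{\Gamma^2}{2304\,q\,\cI\,\delta^2}.
\]
\end{proposition}

\subsection{Two Priors}
The first prior lives on a ternary tree. Let $\xi=(\xi_0,\dots,\xi_{J-1})$ be uniform on $\{-1,0,1\}^J$. A \emph{node} of depth $j$ is a value of $(\xi_0,\dots,\xi_{j-1})$. At a given node, $\bar p_i$ and $\bar G_i$ denote the conditional means of $p$ and $G$ on the child with $\xi_j=i$. The numbers $\beta_j$ below measure how far $G$ is from an affine function of $p$, in the manner of Jones~\cite{Jones}.

\begin{lemma}[Bending at Every Scale]\label{lem:tree}
Let $p\in[c_0,1-c_0]$ and $G$ be functions of $\xi$, and let $0<s_{j+1}\le s_j/2$. Suppose that at every node of depth $j<J$, the values of $p$ lie in an interval of length $s_j$, and some $\vartheta\in[0,1]$ satisfies
\[
\bar p_0=\vartheta\bar p_1+(1-\vartheta)\bar p_{-1},\qquad
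|\bar G_0-\vartheta\bar G_1-(1-\vartheta)\bar G_{-1}|\ge\beta_js_j .
\]
Then there is an $h$ with $\bE h=0$, $|h|\le2/s_{J-1}$ and $\bE[hG]\ge\frac13\sum_{j<J}\beta_j$, for which (H3) holds with $\cI$ depending only on $c_0$.
\end{lemma}

The second prior concentrates around one point.

\begin{lemma}[A Single Kink]\label{lem:kink}
Let $p_0\pm s_0\in[c_0,1-c_0]$ and $s_j=2^{-j}s_0$. Draw $j$ uniformly from $\{0,\dots,J-1\}$. Independently, let $\xi$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $p=p_0+\xi s_j$ and $h=(2\xi^2-1)/(2s_j)$ satisfy (H3) with $\cI=C/J$, where $C$ depends only on $c_0$.
\end{lemma}

\subsection{Hard Instances}
It remains to realize these priors in \eqref{eq:Q}. For $\phi_k$, the worst-case density is proportional to the power $1/(k-1)$ of the excess of the loss over a threshold. Lowering $p$ lowers the threshold and brings atoms of $\bA$ into the support of the density. For $k=2$, an entering atom produces a kink in $G$. For $k>2$, its weight grows with infinite initial slope, so a light atom near the threshold dominates the variation caused by heavier atoms farther away. Placing atoms in the gaps of a Cantor set then makes $G$ bend at every scale.

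\begin{proposition}[Existence of Hard Families]\label{prop:hard}
In each case below there are $K_1,c>0$ and $r\in(0,1)$ such that, for every $J\ge1$, a hard family exists with $K=K_1r^{-J}$, with $q$ and $\lambda$ independent of $J$, and with the stated bound.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:CR}(II), $\Gamma^2/\cI\ge cJ$.
\item In the setting of Theorem~\ref{thm:CR}(III), $\Gamma^2/\cI\ge cJ^2$. If $\bar w\ge3$, then $q\le3/\bar w$, and $c,r$ depend only on $k$.
\item For every modulus $\omega$, some strongly convex $\omega$-regular $\phi$ with domain $[0,2]$, independent of $J$, has $\Gamma^2/\cI\ge c\,\sD_\omega(r^J)^2$.
\end{enumerate}
\end{proposition}

Take $J=\lfloor\log(1/\delta)/(9\log(1/r))\rfloor$. For small $\delta$ we have $\delta\le(5K)^{-8}$ and $r^J\le\delta^{1/10}$. Propositions~\ref{prop:red} and~\ref{prop:hard}, together with \eqref{eq:D}, give the remaining lower bounds in Theorems~\ref{thm:CR} and~\ref{thm:Dini}.

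\section{Conclusion}
The sample complexity of regularized adversarial training depends on the smoothness of the map $\psi$ from losses to worst-case weights. Properly tuned RT-MLMC is optimal for Cressie--Read orders below and above two, and in the worst case over strongly convex divergences. At order two, a sequential estimator attains the optimal single logarithm.

We have not treated the borderline value $\eta=(k-1)B$, and we have not optimized the dependence on $\eta$ for $k\le2$. Our hard losses are affine in $\theta$ but irregular in $z$, as the complexity analysis of \cite{WGX} permits. The effect of smoothness in $z$ remains open.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Preliminaries}
\begin{lemma}\label{lem:oce}\leavevmode
\begin{enumerate}
\item If $X$ and $X'$ take values in a common interval of length $B$, then the infima defining $\fS(X)$ and $\fS(X')$ can be restricted to that interval, and
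\[
|\fS(X)-\fS(X')|\le\bar w\int|\bP(X\le x)-\bP(X'\le x)|\diff x .
\]
\item Let $X,V$ be bounded, and suppose that $w=\psi(X-\mu)$ has mean one. Then
\[
0\le\fS(X+V)-\fS(X)-\bE[wV]\le\bE\big[V\big(\psi(X-\mu+V)-w\big)\big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(I) The restriction is valid because $\psi\le1$ on $(-\infty,0)$ and $\psi\ge1$ on $[0,\infty)$. The bound follows by integration by parts, since $\Psi$ is $\bar w$-Lipschitz on $[-B,B]$.

(II) For every $\mu'$, convexity gives $\Psi(X+V-\mu')\ge\Psi(X-\mu)+w(V+\mu-\mu')$. Take expectations. The case $V=0$ shows that $\mu$ is optimal for $X$, and the general case gives the lower bound. For the upper bound, use the multiplier $\mu$ for $X+V$ and apply convexity again.
\end{proof}

In particular, $\bE[wY]$ is a subgradient of $\theta\mapsto\fS(f_\theta(z'))$.

\begin{lemma}\label{lem:sgd}
Suppose that for all $\theta,\theta'\in\Theta$, an estimator $V(\theta)$ satisfies
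\[
F(\theta')\ge F(\theta)+\langle\bE V(\theta),\theta'-\theta\rangle-\delta/2,\qquad \bE\|V(\theta)\|_2^2\le M^2,
\]
where $M\ge1$. If it uses at most $m$ samples in expectation, then projected SGD attains accuracy $\delta$ with at most $5M^2m/\delta^2$ samples in expectation.
\end{lemma}
\begin{proof}
Start at the projection of $0$ onto $\Theta$ and take $T=\lceil4M^2/\delta^2\rceil$ steps of size $1/(M\sqrt T)$. Let $\theta_*$ be a minimizer. Telescoping $\|\theta_t-\theta_*\|_2^2$ gives $\frac1T\sum_t\bE\langle V(\theta_t),\theta_t-\theta_*\rangle\le M/\sqrt T\le\delta/2$. Return the average iterate.
\end{proof}

\section{Proofs of Technical Results in Section~\ref{sec:alg}}\label{app:alg}
\begin{proof}[Proof of Proposition~\ref{prop:mlmc}]
Clearly $\|\Delta_0\|_2\le1$. Let $\ell\ge1$ and $m=m_{\ell-1}$. For $s=1,2$, let $H_s(\mu)$ and $G_s(\mu)$ be the averages of $\psi(X_i-\mu)$ and $\psi(X_i-\mu)Y_i$ over the $s$th half. Let $\hat\mu,\mu_1,\mu_2$ be the multipliers of the whole batch and of the halves, and put $w_i=\psi(X_i-\hat\mu)\in[0,\bar w]$. Then $H_1(\hat\mu)=1+e$ and $H_2(\hat\mu)=1-e$, where
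\[
e=\frac1{2m}\sum_{i\le m}(w_i-w_{i+m}).
\]
Moreover $2\Delta_\ell=\sum_{s}[G_s(\hat\mu)-G_s(\mu_s)]$.

All weights move in the same direction when $\mu$ changes. Hence $\|G_s(\hat\mu)-G_s(\mu_s)\|_2\le|H_s(\hat\mu)-1|=|e|$. Swapping samples $i$ and $i+m$ preserves both the law of the batch and $\hat\mu$, so we may insert independent random signs in the sum defining $e$. This gives
\[
\bE e^2\le(2m)^{-2}\,\bE\sum_{i\le2m}w_i^2\le\frac{\bar w}{2m}\le2^{-\ell},
\]
which is the first claim.

Now let $\phi$ be $\omega$-regular, and put $d_s=\mu_s-\hat\mu$. Since $-H_s'\ge cH_s$, we have $|d_s|\le|\log(1\pm e)|/c$ when $|e|\le1/2$. Also $|d_s|\le B$ always. Thus $|d_s|\le C|e|$.

Write the half averages of $\psi'(X_i-\hat\mu)$ as $a\pm e_1$, and those of $\psi'(X_i-\hat\mu)Y_i$ as $b\pm e_2$. Note that $\|b\|_2\le a$. Put $R=|e|(\omega(|e|)+|e_1|+\|e_2\|_2)$. We use the inequalities
\[
|\psi(u+v)-\psi(u)-v\psi'(u)|\le C|v|\omega(|v|),\qquad \omega(xs)\le(1+x)\omega(s).
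\]
Expanding $H_s$ and $G_s$ at $\hat\mu$ yields
\[
ad_1=e+O(R),\qquad ad_2=-e+O(R),\qquad 2\Delta_\ell=b(d_1+d_2)+O(R).
\]
Therefore $\|\Delta_\ell\|_2=O(R)$.

By the swapping argument, each of $e,e_1,e_2$ is distributed as $\frac1{2m}\sum_{i\le m}\varepsilon_iv_i$, with bounded $v_i$ and independent signs $\varepsilon_i$. Since $\bE_\varepsilon\|\sum\varepsilon_iv_i\|_2^4\le3(\sum\|v_i\|_2^2)^2$, their fourth moments are $O(m^{-2})$. Finally, $\omega(|e|)\le(1+\sqrt m|e|)\omega(m^{-1/2})$ and $m^{-1/2}\le\omega(m^{-1/2})$. Hence $\bE R^2\le Cm^{-1}\omega(m^{-1/2})^2$.
\end{proof}

\begin{proof}[Proof of the last claim in Remark~\ref{rem:source}]
The quadratic divergence is $\omega$-regular with $\omega\equiv1$, so $|d_s|\le C|e|$ in the notation above. Consider the value of $\fS$ on the whole batch minus the average of its values on the halves. By convexity in $\mu$, this difference lies between $0$ and $|e|(|d_1|+|d_2|)/2=O(e^2)$. Its second moment is therefore $O(4^{-\ell})$. Drawing level $\ell\le L$ with probability proportional to $2^{-3\ell/2}$ gives an estimator of $F_L(\theta)$ with bounded second moment and bounded expected cost. Average $O(\delta^{-2})$ copies.
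\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
Let $Q(t)=\bP(X>t)$. Since $t_*\ge\operatorname{ess\,inf}X-\eta$, we have $X-t_*\le B'$. Thus $\eta=H(t_*)\le B'Q(t_*)$, that is, $\bP(X\le t_*)\le\varrho$. The event $H(Z_n)>\eta$ implies $Z_n<t_*$, which gives the probability bound.

Next, $(H(s)-\eta)_+=\int_{-\infty}^{t_*}\mathbf 1\{s\le t\}Q(t)\diff t$. By Tonelli's theorem, the series equals
\[
\int_{-\infty}^{t_*}\mathbf 1\{x\le t\}\,Q(t)\sum_{n\ge0}(1-Q(t))^n\diff t=(t_*-x)_+ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Consider test $j$. Put $s=2^{-j}$ and call its walk $S_t$.

Suppose $u\ge2s$. By Hoeffding's lemma, $e^{-2(u-s)S_t}$ is a supermartingale. So the test rejects with probability at most $e^{-2(u-s)/s}\le e^{-2^ju}$.

Suppose $u\le s/2$. The drift is at most $-s/2$ and the stopped walk is at least $-1/s-2$. By Wald's identity, the expected length is at most $4/s^2$. Acceptance at time $t=80J/s^2$ forces $\sum_{i\le t}(U_i-u)\ge ts/4$. By Hoeffding's inequality, this has probability at most $e^{-ts^2/32}\le8^{-J}$.

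Imagine running all $J$ tests, independently of $\hat J$. Let $\iota$ be the first that accepts, with $\iota=\infty$ if none does. Then
\[
\bE\hat u=u\,\bP(\iota\le J),\qquad \bE\hat u^2\le\sum_{j\le J}4^{j-1}(u^2+4^{-j})\,\bP(\iota=j).
\]
If $u\le0$, then $\bP(\iota=j)\le8^{-J}$ for all $j$, and both bounds follow.

If $u>0$, the bias is at most $u$ times the probability that test $J$ rejects. This is at most $2^{1-J}$, trivially if $u<2^{1-J}$, and otherwise because $ue^{-2^Ju}\le2^{-J}$. In the second moment, the terms with $2^{j-1}u<2$ sum to at most $5$. For the other terms test $j-1$ must reject, so $\bP(\iota=j)\le e^{-2^{j-1}u}$, and their sum is bounded.

Test $j$ is run with probability $4^{1-j}\bP(\iota\ge j)$. If $2^ju\le1/2$, it contributes $O(1)$ to the expected cost, including the final averaging. Otherwise it contributes $O(J)\,\bP(\iota\ge j)$. At most three indices satisfy $1/2<2^ju<4$, and $\bP(\iota\ge j)\le e^{-2^{j-1}u}$ when $2^ju\ge4$. The total is $O(J)$.
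\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Condition on $z$ and $(X_0,Y_0)$, and let $x\in\{X_0-B',X_0\}$. Since $|X-X_0|\le B$, the inputs to Algorithm~\ref{alg:pos} lie in $[-1,1]$. Also $2^{-J}\le\varrho^{n_0}\le\delta^2$. Lemmas~\ref{lem:series} and~\ref{lem:pos} give
\begin{align*}
|\bE E(x)-(t_*-x)_+|&\le2B'\Big[(n_0+1)2^{1-J}+\sum_{n>n_0}\varrho^n\Big]=O(\delta^2\log(1/\delta)),\\
\bE E(x)^2&\le C\sum_{n\le n_0}\varrho^{-n/2}(\varrho^n+2^{-J})=O(1).
\end{align*}
The expected cost is $O(n_0+J)=O(\log(1/\delta))$. Since $t_*\ge X_0-B'$,
\[
(X_0-t_*)_+=B'-\big(t_*-(X_0-B')\big)_++(t_*-X_0)_+ .
\]
Hence $\bE V$ is within $O(\delta^2\log(1/\delta))$ of $\bE[(X_0-t_*)_+Y_0]/\eta$. By Lemma~\ref{lem:oce}(II), the latter is a subgradient of $F$.
\end{proof}

\section{Proofs of Technical Results in Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:red}]
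We use Assouad's hypercube method. Put
\[
d=\lceil\delta^{-3/2}\rceil,\qquad\tau=d^{-1/2},\qquad\epsilon=\frac{6\delta}{\tau\Gamma},\qquad g_0=\bE G .
\]
The assumption on $\delta$ gives $\tau\le1/K$, $K\tau^{3/2}\le\delta$ and $\epsilon|h|\le6\sqrt2\,\delta^{1/4}K^2\le1/2$.

\emph{Step 1: a random instance.}
Let $\Theta=[-\tau,\tau]^d$. Let $\hP$ be uniform on points $z_{ij}$, $i\le n$, $j\le d$, whose balls are disjoint. Draw $\sigma$ uniformly from $\{\pm1\}^d$. Given $\sigma$, draw each $p_{ij}$ independently from the law of $p$ under the density $1+\sigma_j\epsilon h$.

In each ball, fix a region of relative volume $2q\lambda$. On it, fix a deterministic function $(X,Y)$ with conditional law $(\mathbb U+\bA)/2$. Cut the rest of the ball into $n$ cells of equal volume. Each cell is independently \emph{live} with probability $q(1-2\lambda)/(1-2q\lambda)\le q$. Each live cell of ball $(i,j)$ holds an independent flip of bias $p_{ij}$. Set $(X,Y)=(B,0)$ on live cells showing heads, and $(X,Y)=(0,0)$ on all other cells. Define
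\[
f_\theta=X+\theta_j(Y-g_0)\quad\text{on }\mathbb B_\rho(z_{ij}),
\]
and $f_\theta=0$ outside the balls.

By (H1) this is a valid instance. The law of $X+\theta_jY$ is supported on $[0,B]$ and dominates $q\lambda$ times the uniform law. So its quantile function is $B/(q\lambda)$-Lipschitz.

Let
\[
\bar F_\sigma(\theta)=\frac1d\sum_{j}\Big(\bE\big[(1+\sigma_j\epsilon h)\sR(\theta_j,p)\big]-g_0\theta_j\Big).
\]
Apply the law of large numbers to the cells, using Lemma~\ref{lem:oce}(I), and then to the finitely valued $p_{ij}$. This shows that $\bE\sup_\Theta|F-\bar F_\sigma|\to0$ as $n\to\infty$. Fix $n$ so that this expectation is at most $\delta/2$.

\emph{Step 2: the algorithm must learn the signs.}
Take an algorithm with accuracy $\delta$ and at most $N$ expected queries. Then $\bE[\bar F_\sigma(\hat\theta)-\bar F_\sigma(-\tau\sigma)]\le2\delta$. By (H1),
\[
0\le\bar F_\sigma(\theta)-\bar F_\sigma(0)-\frac{\epsilon\Gamma}d\sum_j\sigma_j\theta_j\le\delta\qquad(\theta\in\Theta).
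\]
Let $\mathrm{TV}_j$ be the total variation distance between the laws of $\hat\theta$ given $\sigma_j=1$ and given $\sigma_j=-1$. Then $\bE[\sigma_j\hat\theta_j]\ge-\tau\,\mathrm{TV}_j$. Since $\epsilon\Gamma\tau=6\delta$, it follows that
\begin{equation}\label{eq:TV}
\frac1d\sum_j\mathrm{TV}_j\ge\frac12 .
\end{equation}

\emph{Step 3: the information per query.}
Only a query to an unopened cell carries information, and the unopened cells of a ball are exchangeable. We may therefore generate the run as follows. Each ball has a tape of i.i.d.\ flips of bias $p_{ij}$. External randomness decides whether a newly opened cell is live, and a live cell shows the next unread entry of the tape. We include the algorithm's own randomness in the external randomness. Let $T_{ij}\le n$ be the number of entries read from tape $(i,j)$. Then $\bE\sum_{i,j}T_{ij}\le qN$.

Given the external randomness and $\sigma$, the probability of a transcript is a product over the tapes. So the likelihood ratio of $\sigma_j=1$ to $\sigma_j=-1$ is $\prod_i\frac{1+\epsilon M^{ij}}{1-\epsilon M^{ij}}$, where $M^{ij}$ is $M_t$ evaluated on tape $(i,j)$ at $t=T_{ij}$.

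Condition on $\sigma_j=1$, the external randomness and all tapes except $(i,j)$. Then $T=T_{ij}$ is a bounded stopping time of that tape. Writing $\bE_0$ for the untilted prior, the conditional expectation of the logarithm of the $i$th factor is
\[
\bE_0\Big[(1+\epsilon M_T)\log\frac{1+\epsilon M_T}{1-\epsilon M_T}\Big]
\le\bE_0\Big[2\epsilon M_T+\frac{4\epsilon^2M_T^2}{1-\epsilon M_T}\Big]\le8\epsilon^2\cI\,\bE_0T .
\]
Here we used $\log x\le x-1$, $\bE_0M_T=0$ and (H3). The tilted density is at least $1/2$, so $\bE_0T$ is at most twice the tilted expectation of $T$. Summing over $i$ and applying Pinsker's inequality gives
\[
\mathrm{TV}_j^2\le8\epsilon^2\cI\sum_i\bE[T_{ij}\mid\sigma_j=1]\le16\epsilon^2\cI\sum_i\bE T_{ij}.
\]
With \eqref{eq:TV}, this yields $1/4\le16\epsilon^2\cI qN/d$. Substituting $\epsilon^2/d=36\delta^2/\Gamma^2$ finishes the proof.
\end{proof}

For the next three proofs, let $S_t$ be the number of heads in $t$ flips, and put $\Lambda_t(p)=\sqrt t+|S_t-tp|$. Constants depend only on $c_0$.

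\begin{lemma}\label{lem:post}
Suppose that $p$ lies in an interval $I\subset[c_0,1-c_0]$ of length at most $s$, that $|h|\le1/s$, and that $\bE h=\bE[hp]=0$. Then for every $p'\in I$ and every sequence of $t$ flips,
\[
|M_t|\le C\min\{1/s,\ s\Lambda_t(p')^2\}.
\]
\end{lemma}
\begin{proof}
Let $\Lambda=\Lambda_t(p')$. The claim is trivial if $t=0$ or $s\Lambda\ge1$. Otherwise $ts\le\sqrt t$, so $|S_t-tp|\le\Lambda$ on $I$. The likelihood $\mathcal L(p)=p^{S_t}(1-p)^{t-S_t}$ then satisfies $|(\log\mathcal L)'|\le C\Lambda$ and $|(\log\mathcal L)''|\le Ct\le C\Lambda^2$ on $I$. Hence $\mathcal L$ varies by a bounded factor on $I$, and $|\mathcal L''|\le C\Lambda^2\min_I\mathcal L$. Since $h$ is orthogonal to affine functions of $p$, Taylor's theorem gives $|\bE[h\mathcal L(p)]|\le Cs\Lambda^2\,\bE\mathcal L(p)$. Finally, $M_t=\bE[h\mathcal L(p)]/\bE\mathcal L(p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
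At each node of depth $j$, let $h_j$ take the values $\pm s_j^{-1}(1,-\vartheta,\vartheta-1)$ on the children $\xi_j=0,1,-1$. Choose the sign so that $\bE[h_jG\mid\text{node}]\ge\beta_j/3$. Given the node, $h_j$ is orthogonal to $1$ and to $p$. Put $h=\sum_{j<J}h_j$. Only (H3) remains to be checked.

Fix $t\ge1$ and a sequence of $t$ flips. Let $j_t$ be the first depth with $s_j\le t^{-1/2}$, or $J$ if there is none. Then $\sum_{j<j_t}|h_j|\le2\sqrt t$.

Condition also on the node $v$ of depth $j_t$. Any two values $p,p'$ under $v$ satisfy $\Lambda_t(p')\le2\Lambda_t(p)$. For $j\ge j_t$, apply Lemma~\ref{lem:post} at each node of depth $j$ under $v$ and average. This bounds the posterior mean of $h_j$ given $v$ by $C\min\{1/s_j,s_j\Lambda_t(p)^2\}$ in absolute value, for every value $p$ under $v$. As $s_{j+1}\le s_j/2$, these bounds sum to at most $C\Lambda_t(p)$.

Averaging over $v$ gives $|M_t|\le C\,\bE[\Lambda_t(p)\mid\text{flips}]$. By Jensen's inequality and Wald's second identity applied given $p$,
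\[
\bE M_T^2\le C\,\bE\Lambda_T(p)^2\le C\,\bE T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kink}]
Write $\Lambda_t=\Lambda_t(p_0)$ and $\Lambda^*=\max_{t\le T}\Lambda_t$. Let $\bE_p$ refer to a coin of fixed bias $p$. Given $j$, Lemma~\ref{lem:post} applies with $s=2s_j$. By Jensen's inequality,
\[
\bE M_T^2\le\frac CJ\sum_js_j^{-2}\max_{\xi}\bE_{p_0+\xi s_j}\big[\min\{1,s_j\Lambda_T\}^4\big].
\]
Let $T_j$ be the first $t\le T$ with $s_j\Lambda_t\ge1$, or $T$ if there is none. Then $\min\{1,s_j\Lambda_T\}\le\min\{1,s_j\Lambda_{T_j}\}$. Also $s_j\Lambda_{T_j}\le3$, since the increments of $\Lambda_t$ are at most $2$.

The log-likelihood is concave in $p$. Hence at time $T_j$ the likelihood ratio of $p_0\pm s_j$ to $p_0$ is at most $\exp(Cs_j\Lambda_{T_j})\le C$. Changing measure at $T_j$ and summing the geometric series gives
\[
\bE M_T^2\le\frac CJ\,\bE_{p_0}\sum_js_j^{-2}\min\{1,s_j\Lambda^*\}^4\le\frac CJ\,\bE_{p_0}(\Lambda^*)^2 .
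\]
By Doob's inequality and Wald's second identity, $\bE_{p_0}(\Lambda^*)^2\le4\bE_{p_0}T$. Finally $\bE_{p_0}T\le2\bE T$, because $\bP(p=p_0)=1/2$.
\end{proof}

Two of the constructions use the following geometry. Given $x_\circ$, $l_0>0$ and $r\le1/12$, put $l_j=l_0r^j$. For a node $v=(\xi_0,\dots,\xi_{j-1})$, define
\begin{equation}\label{eq:cantor}
x_v=x_\circ+2\sum_{i<j}\xi_il_i,\qquad I_v=[x_v-3l_j,\ x_v+3l_j].
\end{equation}
The intervals of the three children of $v$ have centers $x_v$ and $x_v\pm2l_j$, and radius at most $l_j/4$. They lie in $I_v$, at distance at least $l_j/2$ from each other and from the points $x_v\pm l_j$.

\begin{proof}[Proof of Proposition~\ref{prop:hard}(I) and (II)]
For $k<\infty$, put $a=1/(k-1)$ and $W=((k-1)B/\eta)^a$. For $k=\infty$, put $a=0$ and $W=1/\alpha$. The hypotheses say that $W>1$. By \eqref{eq:psi},
\[
\psi(X-\mu)=W(X/B-x)_+^a,
\]
where the \emph{threshold} $x$ is an increasing affine function of $\mu$.

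Let $q=\min\{1,2/W\}$ and $\gamma=qW\in(1,2]$. Choose $\lambda\in(0,1/8]$ and a closed interval $\mathcal X\subset(0,1)$ of positive length, with midpoint $x_\circ$, such that $\gamma(1-2\lambda)(1-x)^a>1$ on $\mathcal X$. Define
\[
H_0(x)=\bE_{\bA}(X/B-x)_+^a,\qquad H_1(x)=\bE_{\bA}\big[Y(X/B-x)_+^a\big].
\]
Both take values in $[0,1]$. For $x\in\mathcal X$, the weight $w=\psi(X-\mu)$ has mean one under $\bQ_p$ exactly when
\begin{equation}\label{eq:p}
p=p(x)=\frac{1/\gamma-\lambda(1-x)^{a+1}/(a+1)-\lambda H_0(x)}{(1-2\lambda)(1-x)^a}=A_0(x)-A_1(x)H_0(x).
\end{equation}
Here $A_0$ and $A_1$ are smooth on $\mathcal X$ and independent of $\bA$, and $\lambda\le A_1\le\gamma\lambda$. The numerator lies in $[1/4,1/\gamma]$. Hence $p(x)\in[c_0,1-c_0]$ for some $c_0>0$ independent of $\bA$.

Set $G=\bE[wY]=\gamma\lambda H_1(x)$. By Lemma~\ref{lem:oce}(II),
\begin{equation}\label{eq:rem}
0\le\sR(t,p)-\sR(0,p)-tG\le|t|\,\bE_{\bA}\Big[Y\big|(X/B-x+t/B)_+^a-(X/B-x)_+^a\big|\Big].
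\end{equation}
All atoms with $Y=1$ will have $X/B\in\mathcal X$. So the range condition in (H1) holds once $K_1$ is large.

\emph{The case $k=2$.}
Let $\bA=\Dir_{(Bx_\circ,1)}$, so that $G=\gamma\lambda(x_\circ-x)_+$. By \eqref{eq:p}, $p(x)$ is Lipschitz and strictly increasing. Put $p_0=p(x_\circ)$. As a function of $p$ near $p_0$, $G$ vanishes for $p\ge p_0$ and is at least $c_1(p_0-p)$ for $p\le p_0$, where $c_1>0$.

Use the prior of Lemma~\ref{lem:kink} with a small fixed $s_0$. Then $\Gamma\ge c_1/8$, $\cI=C/J$ and $|h|=O(2^J)$. The right side of \eqref{eq:rem} is at most $t^2/B$. This proves (I) with $r=1/2$.

\emph{The case $k>2$.}
Now $0\le a<1$. Let $\kappa\le1/12$ be a small absolute constant. Use \eqref{eq:cantor} with $r=\kappa^{2/(1-a)}$ and with $l_0$ so small that the root interval lies in $\mathcal X$.

For each node $v$ of depth $j<J$, let $\bA$ put mass $\kappa^j/3$ on each of the two points
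\[
\big(B(x_v+l_j),\,0\big),\qquad\big(B(x_v-l_j),\,1\big).
\]
The atoms of $v$ and its descendants have total mass at most $\frac23\kappa^j/(1-3\kappa)\le\kappa^j$. Put the remaining mass of $\bA$ at $(0,0)$. Let the threshold be $x=x_\xi$, where $\xi$ is a uniform leaf of depth $J$.

Fix a node $v$ of depth $j<J$ and put $u_j=\kappa^jl_j^a/3$. We claim that for leaves under $v$, up to an additive vector depending only on $v$,
\begin{equation}\label{eq:three}
\frac{(H_0(x),H_1(x))}{u_j}=O(\kappa)+
\begin{cases}(0,0),&\xi_j=1,\\ (1,0),&\xi_j=0,\\ (1+3^a,1),&\xi_j=-1,\end{cases}
\end{equation}
with an absolute implied constant. There are three kinds of atoms.
\begin{itemize}
\item The two atoms of $v$ give exactly the displayed values at the centers of the children. The leaf is within $3rl_j$ of such a center and at distance at least $l_j/2$ from these atoms. The error is $O(r)=O(\kappa)$.
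\item The atoms of proper descendants of $v$ have mass at most $3\kappa^{j+1}$ and lie within $6l_j$ of $x$. They contribute at most $3\kappa^{j+1}(6l_j)^a\le54\kappa u_j$.
\item For $i<j$, consider the atoms in the subtree of the depth-$i$ node on the path to $v$, but not in the subtree of the next node on that path. They have mass at most $\kappa^i$ and distance at least $l_i/2$ from $I_v$. Between $x_v$ and $x$, their contribution changes by at most $3l_j\kappa^i(l_i/2)^{a-1}\le18\kappa^{j-i}u_j$, since $r^{1-a}=\kappa^2$. The sum over $i$ is $O(\kappa)u_j$.
\end{itemize}
This proves \eqref{eq:three}.

By \eqref{eq:p}, $p(x)$ differs from $A_0(x_v)-A_1(x_v)H_0(x)$ by at most $Cl_j$, with $C$ independent of $l_0$ and $J$. Since $l_j/u_j=3l_0^{1-a}\kappa^j$, a small enough $l_0$ makes this error at most $\kappa\lambda u_j$ for all $j$. Thus, up to a constant depending on $v$, the quantity $-p/(A_1(x_v)u_j)$ satisfies the same estimate \eqref{eq:three} as $H_0/u_j$.

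For small $\kappa$, the values of $p$ under $v$ therefore lie in an interval of length $s_j=5\gamma\lambda u_j$. Moreover $\bar p_0=\vartheta\bar p_1+(1-\vartheta)\bar p_{-1}$ with $1-\vartheta=(1+3^a)^{-1}+O(\kappa)$. Since $1+3^a\le4$,
\[
|\bar G_0-\vartheta\bar G_1-(1-\vartheta)\bar G_{-1}|=\gamma\lambda u_j\big((1+3^a)^{-1}+O(\kappa)\big)\ge s_j/25 .
\]
Lemma~\ref{lem:tree} gives $\Gamma\ge J/75$, $\cI=O(1)$ and $|h|=O(r^{-J})$.

Every atom of the tree is at distance at least $l_{J-1}/2$ from every leaf. So for $|t|\le Bl_{J-1}/4$, the right side of \eqref{eq:rem} is at most $4t^2/(Bl_{J-1})$. Hence (H1) and (H2) hold with $K=K_1r^{-J}$.

Finally, $\bar w\le1+W$ because $a\le1$. If $\bar w\ge3$, then $\gamma=2$ and $q=2/W\le3/\bar w$. In that case all the constants above, except $q$ and $K_1$, depend only on $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}(III)]
Here the Cantor structure is built into $\psi$. Use the infinite tree \eqref{eq:cantor} with $x_\circ=0$, $l_0=1/100$ and $r=1/12$.

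\emph{The divergence.}
Let $b:\bR\to[0,1]$ be smooth, equal to $1$ for $3/2\le|x|\le5/2$, and equal to $0$ for $|x|\le1$ and for $|x|\ge3$. Put $\varepsilon=1/(4\|b'\|_\infty)\le1/8$ and $a_j=\varepsilon l_j\omega(l_j)$. Define
\[
\zeta(x)=\sum_{j\ge0}\ \sum_{v\text{ of depth }j}a_j\,b\big((x-x_v)/l_j\big).
\]
The term of $v$ is constant on each child interval and vanishes outside $I_v$. So at each point at most one term has a nonzero derivative. Thus $\zeta$ is an indefinite integral of the termwise derivative $\zeta'$, and $|\zeta'|\le1/4$. Over a distance $s$, the derivative of one term changes by at most $C\omega(l_j)\min\{1,s/l_j\}\le C\omega(s)$. Hence $\zeta'$ changes by at most $2C\omega(s)$.

We also have $0\le\zeta\le1/100$ and $\zeta(0)=0$. At a node $\xi$ of depth $J$,
\begin{equation}\label{eq:zeta}
\zeta(x_\xi)=\sum_{j<J}a_j\xi_j^2 .
\end{equation}

Let $\psi(Bx)$ be $1+x/2+\zeta(x)$, clipped to $[0,2]$. Put $\Psi(u)=\int_0^u\psi$ and $\phi=\Psi^*/\eta$. The function $\psi$ is nondecreasing and Lipschitz, with $\psi(0)=1$. So $\phi$ is a strongly convex divergence with domain $[0,2]$. On $[-B,B]$ we have $\psi'\ge1/(4B)$, so $\phi$ is $\omega$-regular.

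\emph{The hard family.}
Take $q=1$, $\lambda=1/4$ and $\bA=\Dir_{(B/2,1)}$. Let $x=x_\xi$ for a uniform node $\xi$ of depth $J$, and let $\mu=B(1/2-x)$. With $\bar\zeta=\int\zeta$, the weight $w=\psi(X-\mu)$ satisfies
\[
\bE_{\bQ_p}w=1+\frac x2+\frac{\zeta(x)+\bar\zeta+p-1/2}{4}.
\]
We therefore set
\[
p=\tfrac12-2x-\zeta(x)-\bar\zeta\in[\tfrac14,\tfrac34],\qquad G=\bE[wY]=\tfrac14\big(1+x/2+\zeta(x)\big).
\]
Condition (H1) follows from Lemma~\ref{lem:oce}(II), because $\psi$ is Lipschitz.

Under a node of depth $j$, the values of $p$ lie in an interval of length $s_j=13l_j$. By \eqref{eq:zeta}, $\bar p_i=\mathrm{const}-4il_j-i^2a_j$. So $\bar p_0$ is a convex combination of $\bar p_1$ and $\bar p_{-1}$. Since $16G+p-3\zeta(x)$ is constant, the corresponding $\vartheta$ gives
\[
|\bar G_0-\vartheta\bar G_1-(1-\vartheta)\bar G_{-1}|=\frac{3a_j}{16}=\frac{3\varepsilon}{208}\,\omega(l_j)\,s_j .
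\]
Lemma~\ref{lem:tree} now yields $|h|=O(r^{-J})$, $\cI=O(1)$ and
\[
\Gamma\ge c\sum_{j<J}\omega(l_j)\ge c'\,\sD_\omega(r^J).
\]
The last step uses $\int_{l_{j+1}}^{l_j}\omega(s)s^{-1}\diff s\le\omega(l_j)\log12$ and $\omega(l_0)\ge l_0$.
\end{proof}

\end{document}
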